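\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newenvironment{pf}[1]{\medskip\noindent\textbf{Proof of #1}:}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\title{The Price of Independent $p$-Values for Controlled Feature Selection\\ under Conditionally Independent Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

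\begin{abstract}
Many procedures for false discovery control assume that each null $p$-value is uniform and independent of the other $p$-values. This paper studies how powerful such $p$-values can be for model-X null hypotheses, when the features are independent given an observed (possibly constant) covariate and the response may be nonlinear. We first prove that multiple knockoffs can imitate every construction. If a construction puts all of at most $s$ informative features below a level $\tau$, then ranks among knockoff copies do so at level $O(s^5\log(2s))\,\tau$ with nearly the same probability, for every sample size and dimension. We then consider identically distributed features, fixed $s$, finite mutual information, and an unknown support among $p\to\infty$ features. Here we find the sharp sample size at which independent $p$-values give the stepdown procedure full power. It can exceed the mutual-information threshold of support recovery by a factor as large as $2-1/s$. One knockoff statistic attains it without knowing the regression model. The gap disappears if the $p$-values need only be conditionally valid.
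\end{abstract}

\section{Introduction}
Controlled feature selection looks for the features that influence a response while limiting false discoveries. The usual criteria are the false discovery rate (FDR) \citep{bh}, the tail of the false discovery proportion (FDP), and the $k$-familywise error rate ($k$-FWER) \citep{lr}. The largest set of tools is available when the null $p$-values are independent of each other and of the non-null ones. It includes the Benjamini--Hochberg procedure, its adaptive versions \citep{storey}, simultaneous FDP bounds \citep{kr20}, and the FDP stepdown procedure of \citet{lr}. In regression, however, all $p$-values are computed from one response, and they are usually dependent.

\subsection{Knockoff Filter}
The knockoff filter \citep{bc,candes} produces one independent sign for each null feature. Conditional and holdout randomization tests \citep{candes,tansey} produce fine-grained $p$-values, but not independent ones. Two known approaches have both properties. In the Gaussian linear model, fixed-X knockoffs whiten the least squares estimator \citep{st}, and \citet{lf} showed that whitening can destroy the signal when estimates are strongly correlated. In the model-X setting, a feature can be ranked among several knockoff copies \citep{gz,ek}. The best choice of statistic within the knockoff framework was studied by \citet{kr22} and \citet{sf}.

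\citet{zhao} set the goal that motivates this paper: independent $p$-values for a general nonlinear model in high dimensions, to be passed to a stepdown procedure. Their statistic counts how often the prediction error grows when one feature is replaced by its knockoff. The independence asserted in their Proposition 2 does not hold in general. \citet{semi} noted the underlying lack of antisymmetry for the related statistic of \citet{ww}, and \emph{Supplementary Material B} gives a counterexample. The goal itself raises three questions.

\begin{itemize}
\item \emph{Knockoff constructions Vs.\ arbitrary constructions}. Independence is a property of the output and does not prescribe a method. Could a different method give much smaller independent $p$-values than knockoffs do?
\item \emph{Consistency Vs.\ sharp sample size}. The power analysis of \citet{zhao} lets the sample size grow with the dimension fixed. How many observations are needed in high dimensions?
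\item \emph{Independence Vs.\ conditional validity}. The stepdown procedure needs only an inequality for the conditional law of a null $p$-value. Does exact independence cost more?
\end{itemize}

\subsection{Main Contributions}
We answer these questions for features that are independent given an observed covariate. Validity is required under the usual model-X null (Definition \ref{def:null}). Success means that all informative features receive small $p$-values.

\begin{itemize}
\item \emph{Optimality of multiple knockoffs}. Every construction of independent $p$-values is matched by a multiple knockoff construction, simultaneously over all alternatives that have at most $s$ informative features and are dominated by a fixed reference law (Theorem \ref{thm:sim}). The success probability drops by at most $4\delta$, and the level grows by a factor polynomial in $s$ and $1/\delta$. This factor does not depend on the sample size, the dimension, or the model.
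\item \emph{A sharp threshold}. For identically distributed features, a fixed sparse model with finite mutual information, and an unknown support, full power with independent $p$-values requires $\kappa(1)\log p$ observations, where
\[
\kappa(1)=\max_{D,\ j\notin D}\ \min_{B\ni j,\ B\cap D=\emptyset}\ \frac{2|B|-1}{I(\bx_B;Y\mid \bx_D,Z)}
\]
and $j,B,D$ range over informative features (Theorem \ref{thm:sharp}). One explicit statistic attains the threshold for all such models.
\item \emph{A separation}. In the same setting, conditionally valid $p$-values have a threshold $\kappa_0\log p$ that is given by the mutual-information formula of support recovery (Theorem \ref{thm:cv}). We have $1\le\kappa(1)/\kappa_0\le 2-1/s$, and pure interactions attain the upper bound.
\end{itemize}

The formula for $\kappa_0$ is known from \citet{jin}, \citet{aks} and \citet{sc}. To our knowledge, Theorem \ref{thm:sim} and the threshold $\kappa(1)$ are new. Several of our tools come from other areas. Second moments and posterior resampling are used for spread measures by \citet{mnsz}, following \citet{alwz} and \citet{fknp}. Repeatedly removing sparse cuts is the idea of expander decomposition \citep{kvv}. Sampling from a posterior and applying Jensen's inequality follows \citet{yag}. Theorem \ref{thm:sim} is also similar in spirit to comparisons of non-signaling and classical codes \citep{bf,ff}.

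\section{Preliminaries}
This section fixes the model and recalls multiple knockoffs and the stepdown procedure.

\subsection{Problem Statement}
We observe $n$ i.i.d.\ copies of $(Z,\bx,Y)$. Here $\bx=(X_1,\dots,X_p)\in\mathbb{R}^p$ contains the features, $Y\in\mathbb{R}$ is the response, and $Z\in\mathbb{R}^d$ is a covariate that is not tested. Let $[p]=\{1,\dots,p\}$, let $\bX_j\in\mathbb{R}^n$ be the $j$-th data column, and let $\bw=((Z_i,Y_i))_{i\le n}$.

\begin{condition}\label{c:ind}
Given $Z$, the features are independent with known laws $\mu_j(\cdot\mid Z)$.
\end{condition}

Condition \ref{c:ind} is assumed throughout. The case of constant $Z$ is that of independent features.

\begin{definition}\label{def:null}\citep{kr22}
The null class $\cN_j$ consists of all laws of $(Z,\bx,Y)$ under which $X_j$ has conditional law $\mu_j(\cdot\mid Z)$ given $(Z,\bx_{-j},Y)$. The law of $(Z,\bx_{-j},Y)$ is unrestricted.
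\end{definition}

\begin{definition}
A rule is a randomized map from the data to $(\cP_1,\dots,\cP_p)\in[0,1]^p$. It is \emph{conditionally valid} if, for each $j$ and each law in $\cN_j$,
\[
\Prob\{\cP_j\le u\mid \cP_{-j}\}\le u\qquad\text{for all }u\in[0,1].
\]
It is \emph{independent} if equality always holds.
\end{definition}

We write $\cS_0$ for the set of informative features and study the event
\[
\cE(\tau)=\{\cP_j\le\tau\ \text{ for all } j\in\cS_0\}.
\]
For a selected set $\widehat\cS$, let $\mathrm{FDP}=|\widehat\cS\setminus\cS_0|/(|\widehat\cS|\vee1)$.

\subsection{Multiple Knockoff Framework}
\begin{definition}
An \emph{$M$-knockoff rule} has the following form. For each $j$, draw $M-1$ new columns from $\bigotimes_i\mu_j(\cdot\mid Z_i)$ and shuffle them with $\bX_j$ into a list of length $M$. Using only the $p$ shuffled lists, $\bw$, and external randomness, rank the columns of each list. Output $\cP_j=(R_j-U_j)/M$, where $R_j$ is the rank of $\bX_j$ and the $U_j$ are independent uniform variables on $[0,1]$.
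\end{definition}

\begin{proposition}\label{prop:valid}\citep[cf.][]{gz}
Every $M$-knockoff rule is independent.
\end{proposition}

Indeed, under $\cN_j$ the position of $\bX_j$ in its list is uniform given $\bw$, all shuffled lists, and the positions of the other true columns.

\subsection{Stepdown Procedure}
Given thresholds $\alpha_1\le\dots\le\alpha_p$, the stepdown procedure selects the features with the $m$ smallest $p$-values, where $m$ is the largest integer such that $\cP_{(i)}\le\alpha_i$ for all $i\le m$.

\begin{lemma}\label{lem:lr}\citep[Theorem 3.1]{lr}
Let $q,\alpha\in(0,1)$. For a conditionally valid rule, the thresholds
\[
\alpha_i=\frac{(\lfloor qi\rfloor+1)\alpha}{p+\lfloor qi\rfloor+1-i}
\]
give $\Prob\{\mathrm{FDP}>q\}\le\alpha$.
\end{lemma}

\section{Inference with Independent $p$-Values}
We first compare arbitrary independent rules with knockoff rules. We then construct a feature importance statistic and analyze its power. The theorems are proved in \emph{Supplementary Material C}.

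\subsection{Optimality Analysis}
A \emph{reference law} $P_0$ is a law satisfying Condition \ref{c:ind} under which $\bx$ and $Y$ are independent given $Z$. An \emph{$s$-sparse alternative} is a law with a density $\ell(\bx_{\cS_0},Z,Y)$ relative to $P_0$, where $|\cS_0|\le s$. For example, under $P_0$ the response may be drawn independently from a mixture of a Gaussian law and atoms at all integers. Every sparse model in which $Y$ has a Lebesgue density or takes integer values is then included.

\begin{theorem}\label{thm:sim}
Fix $n,p,s\ge1$, a reference law $P_0$, $\tau\in(0,1)$ and $\delta\in(0,1/4)$. Let $M$ be a positive integer with
\[
M\tau\le\frac{\delta^4}{102\,s^5\log(2s/\delta)}.
\]
For every independent rule $\cP$ there is an $M$-knockoff rule $\cP'$ such that, under every $s$-sparse alternative,
\[
\Prob\Big\{\max_{j\in\cS_0}\cP'_j\le\frac1M\Big\}\ \ge\ \Prob\Big\{\max_{j\in\cS_0}\cP_j\le\tau\Big\}-4\delta .
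\]
\end{theorem}

\begin{remark}
The rule $\cP$ sees the true data, whereas the ranking behind $\cP'$ never learns which column of any list is true. If $\delta$ is fixed, $s=p^{o(1)}$ and $\tau=p^{-r}$ with $r>0$, then one can take $1/M=p^{-r+o(1)}$. Hiding the data among knockoffs therefore loses nothing in the exponent.
\end{remark}

\begin{remark}
A weaker conclusion holds for graphical designs. Suppose that $\bx$ is a Markov random field of maximum degree $\Delta$, and that no two informative features are adjacent. Mark each vertex with probability $1/(\Delta+1)$, and let $H$ consist of the marked vertices with no marked neighbor. Theorem \ref{thm:sim} applies to the features in $H$ with $Z=\bx_{-H}$. Moreover, $\cS_0\subseteq H$ with probability at least $(e(\Delta+1))^{-s}$. Giving independent uniform $p$-values to the features outside $H$ yields the same inequality, with its right side multiplied by this constant.
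\end{remark}

\subsection{Mixture-based Feature Importance}
From now on $\mu_j=\mu$ for all $j$. Let $g_1,g_2,\dots$ enumerate all functions of $(x_1,\dots,x_{s_m},z,y)$, over all arities $s_m\ge1$, that take positive rational values and are constant on the cells of a finite grid with rational cut points. Normalize them as
\[
\bar g_m=g_m\Big/\int g_m\,d\mu^{\otimes s_m}(\cdot\mid z).
\]

Let $a$ be a collection of columns, and let $\rho:a\to[s_m]$ be an injection. Insert these columns as the arguments specified by $\rho$, integrate the other feature arguments of $\bar g_m$ against $\mu(\cdot\mid Z_i)$, and multiply over the $n$ rows. Call the result $L_{m,\rho}(a)$, and define
\[
L(a)=\sum_{m\le n:\ s_m\ge|a|}2^{-m}\ \operatorname*{average}_{\rho}\,L_{m,\rho}(a).
\]
A uniform injection restricts to a uniform injection. Hence $0<L(\emptyset)\le1$ and
\begin{equation}\label{eq:super}
\E_u\,L(a\cup\{u\})\le L(a)\qquad\text{for a new column }u\sim\textstyle\bigotimes_i\mu(\cdot\mid Z_i).
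\end{equation}
Algorithm \ref{alg} turns $L$ into an $M$-knockoff rule. Its statistic is of the likelihood type advocated by \citet{kr22} and \citet{sf}.

\begin{algorithm}[h]
\caption{Construct independent $p$-values}\label{alg}
\textbf{Input}: Data, feature law $\mu$, list length $M$\\
\textbf{Output}: $\cP_1,\dots,\cP_p$
\begin{algorithmic}[1]
\STATE Form the $p$ shuffled lists of length $M$, and set $\lambda=1/(pM)$.
\STATE For each column $u$ compute $W(u)=\sum_{a\ni u}\lambda^{|a|}L(a)$, where $a$ contains at most one column from each list.
\STATE Rank each list by decreasing $W$, breaking ties at random.
\RETURN $\cP_j=(R_j-U_j)/M$ for $j\in[p]$
\end{algorithmic}
\end{algorithm}

\subsection{Power Analysis}
For disjoint sets $B,D\subseteq[s]$, write $I(B\mid D)=I(\bx_B;Y\mid\bx_D,Z)$ for the conditional mutual information, in nats.

\begin{condition}\label{c:link}
We have $\mu_j=\mu$ for all $j$. The integer $s$ and the law of $(Z,X_1,\dots,X_s,Y)$, called the \emph{link}, are fixed as $p\to\infty$. The link satisfies $I([s]\mid\emptyset)<\infty$ and $I(\{j\}\mid[s]\setminus\{j\})>0$ for all $j\le s$. These $s$ features are placed at distinct positions $\sigma(1),\dots,\sigma(s)\in[p]$. Given $Z$, the remaining features are independent of them and of $Y$.
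\end{condition}

For $r>0$ define, with a zero denominator read as $+\infty$,
\begin{equation}\label{eq:kappa}
\kappa(r)=\max_{D\subsetneq[s]}\ \max_{j\in[s]\setminus D}\ \min_{j\in B\subseteq[s]\setminus D}\frac{(1+r)|B|-1}{I(B\mid D)},
\qquad
\kappa_0=\max_{D\subsetneq[s]}\frac{s-|D|}{I([s]\setminus D\mid D)} .
\end{equation}
Both quantities are positive and finite by the chain rule.

\begin{theorem}\label{thm:sharp}
Let Condition \ref{c:link} hold, and let $\tau=p^{-r+o(1)}$ with $r>0$.
\begin{enumerate}
\item[(i)] If $\liminf n/\log p>\kappa(r)$, then Algorithm \ref{alg} with $M=\lceil1/\tau\rceil$ satisfies $\Prob\{\cE(\tau)\}\to1$, uniformly over the placement $\sigma$.
\item[(ii)] If $\limsup n/\log p<\kappa(r)$ and $\sigma$ is uniformly random, then every sequence of independent rules satisfies $\Prob\{\cE(\tau)\}\to0$. The rules may depend on the link, but not on $\sigma$.
\end{enumerate}
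\end{theorem}

The next rule uses no knockoffs. Draw one set $A\subseteq[p]$ with probability proportional to $\tau^{|A|}L(\bX_A)$, and put
\begin{equation}\label{eq:draw}
\cP_j=\tau\ \text{ for } j\in A,\qquad \cP_j=1\ \text{ for } j\notin A.
\end{equation}

\begin{theorem}\label{thm:cv}
The rule \eqref{eq:draw} is conditionally valid for all $n$, $p$ and $\tau\in(0,1)$. Under Condition \ref{c:link}, with $\tau=c/p$ for a constant $c>0$, the following hold.
\begin{enumerate}
\item[(i)] If $\liminf n/\log p>\kappa_0$, then this rule satisfies $\Prob\{\cE(\tau)\}\to1$, uniformly over $\sigma$.
\item[(ii)] If $\limsup n/\log p<\kappa_0$, then every sequence of conditionally valid rules satisfies $\Prob\{\cE(\tau)\}\to0$, even if the rules depend on the link and on $\sigma$.
\end{enumerate}
\end{theorem}

\begin{remark}
These are the thresholds for full power of the stepdown procedure. On $\cE(\alpha/p)$, the procedure of Lemma \ref{lem:lr} selects all of $\cS_0$. Conversely, suppose that it selects all of $\cS_0$ with $\mathrm{FDP}\le q$. Then $|\widehat\cS|\le s/(1-q)$, so $\cE(c/p)$ holds for a constant $c$. Below the relevant threshold, the probability of complete selection with $\mathrm{FDP}\le q$ therefore tends to zero. The same argument applies to the Benjamini--Hochberg procedure and to the $k$-FWER stepdown procedure with fixed $k$. It does not apply to methods that use information besides the $p$-values, such as the magnitudes in the knockoff filter.
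\end{remark}

\begin{remark}
Independent rules are conditionally valid, so the two theorems give $\kappa_0\le\kappa(1)$. Taking $B=[s]\setminus D$ in \eqref{eq:kappa} gives $\kappa(1)\le(2-1/s)\kappa_0$. The numerator $2|B|-1$ has two parts. Giving $|B|$ features $p$-values of order $1/p$ costs $|B|\log p$ nats. Locating the partners of feature $j$ costs a further $(|B|-1)\log p$ nats. Since the gap can be strict, Theorem \ref{thm:sim} does not extend to conditionally valid rules.
\end{remark}

\section{Example Analysis}
Suppose that the link is symmetric in its $s$ features, and put $I_b=I([b]\mid\emptyset)$. \emph{Supplementary Material B} shows that
\begin{equation}\label{eq:sym}
\kappa_0=\frac{s}{I_s},\qquad \kappa(1)=\min\Big\{\frac1{I_1},\ \frac{2s-1}{I_s}\Big\}.
\end{equation}

\emph{Pure interaction}. Let the features be uniform signs and let $Y=X_1\cdots X_s$, with $s\ge2$. Then $I_1=0$ and $I_s=\log2$. Conditionally valid $p$-values need $s\log_2p$ observations, and independent ones need $(2s-1)\log_2p$.

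\emph{Linear model}. Let $Y=\beta(X_1+\dots+X_s)+\varepsilon$, with standard Gaussian features and noise. Then
\[
I_b=\frac12\log\frac{1+s\beta^2}{1+(s-b)\beta^2},
\]
and $\kappa(1)>\kappa_0$ whenever $s\ge2$ and $\beta\ne0$. For weak signals the minimum in \eqref{eq:sym} is $1/I_1$, which is the threshold for testing each column separately against $Y$. In that regime, joint modeling cannot lower the threshold for independent $p$-values. Table \ref{tab} lists some values.

\begin{table}[h]
\centering
\caption{Sharp thresholds for $n/\log p$, computed from \eqref{eq:sym}}\label{tab}
\begin{tabular}{l|cc}
\hline
Link & Conditionally valid, $\kappa_0$ & Independent, $\kappa(1)$\\
\hline
Interaction, $s=2$ & 2.89 & 4.33\\
Interaction, $s=10$ & 14.43 & 27.41\\
Linear, $s=10$, $\beta^2=0.1$ & 28.85 & 38.99\\
Linear, $s=10$, $\beta^2=1$ & 8.34 & 15.85\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
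For conditionally independent features, multiple knockoffs detect a whole sparse support as well as any construction of independent $p$-values, up to a polynomial factor in the level and a small loss in probability. For identically distributed features and a fixed sparse link, we found the exact number of observations that independence costs. These results concern information and not computation: Algorithm \ref{alg} enumerates many subsets, and the rule in Theorem \ref{thm:sim} is not explicit. Efficient rules, partial recovery, and general dependent designs remain open.

\section*{Supplementary Material A}
The following notation is used in the proofs.
\begin{center}
\begin{tabular}{l|l}
\hline
Notations & Descriptions\\
\hline
$\bX_A$, $\bw$ & the columns indexed by $A$, and the observed covariates and responses\\
$\E_0$ & expectation for $n$ i.i.d.\ observations from the reference law $P_0$\\
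$\phi_A$ & the probability, given the data, that $\cP_j\le\tau$ for all $j\in A$\\
$\psi_A$ & $\E_0[\phi_A\mid\bX_A,\bw]$, a function with values in $[0,1]$\\
$L$, $W$ & the mixture likelihood ratio and the feature importance\\
\hline
\end{tabular}
\end{center}

\section*{Supplementary Material B}
\subsection*{B.1 Dependence of error-based statistics}
Let $X_1,X_2$ and their knockoffs be i.i.d.\ uniform on $[0,1]$. Let $Y=0$, and let the predictor $f$ be the fractional part of $x_1+x_2$. Write $\xi=|f(\bx)-Y|$, and let $\xi^j$ be the error after $X_j$ is replaced by its knockoff. Then $\xi,\xi^1,\xi^2$ are i.i.d.\ uniform, so
\[
\Prob\{\xi^1>\xi,\ \xi^2>\xi\}=1/3\ne1/4 .
\]
The two null statistics of \citet{zhao} thus have correlation $1/3$ for every sample size.

\subsection*{B.2 Symmetric links}
By Condition \ref{c:ind}, $I_{b+1}-I_b=I(X_{b+1};(Y,\bx_{[b]})\mid Z)$. By symmetry this is nondecreasing in $b$, so $I_b$ is convex with $I_0=0$. Hence $I_s-I_d\ge(s-d)I_s/s$, which gives $\kappa_0=s/I_s$.

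For $|D|=d$, the choices $|B|=1$ and $|B|=s-d$ bound the minimum in $\kappa(1)$ by $1/I_1$ and by $(2s-1)/I_s$, respectively. For the reverse inequality, let $\kappa$ be the smaller of these two numbers. The bound $I_b\le(2b-1)/\kappa$ holds at $b=1$ and $b=s$, and by convexity it holds in between. Taking $D=\emptyset$ gives $\kappa(1)\ge\kappa$.

\section*{Supplementary Material C}
We first derive an inequality that every independent rule must satisfy. Permuting the rows at random before applying a rule does not change the law of its output under i.i.d.\ sampling. We may therefore assume that each $\phi_A$ is symmetric in the rows.

\begin{lemma}\label{lem:overlap}
Fix an independent rule, $\tau\in(0,1)$ and a reference law. Put $G=\tau^{-p}\phi_{[p]}$. Then, almost surely,
\begin{equation}\label{eq:spread}
\E_0[G\mid\bX_A,\bw]=\tau^{-|A|}\psi_A\qquad\text{for all }A\subseteq[p].
\end{equation}
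Let $D\subseteq[p]$ and $\E_D=\E_0[\,\cdot\mid\bX_D,\bw]$. For any nonnegative functions $h_B(\bX_{D\cup B},\bw)$ indexed by $B\subseteq[p]\setminus D$,
\begin{equation}\label{eq:overlap}
\Big(\sum_B\E_D[h_B\psi_{D\cup B}]\Big)^2\le\sum_{B,B'}\tau^{|B\cap B'|}\,\E_D[h_Bh_{B'}].
\end{equation}
\end{lemma}

\begin{pf}{Lemma \ref{lem:overlap}}
Let $g(\bx_A,Z,Y)$ be bounded and nonnegative. If $g$ is not almost surely zero, the law proportional to $gP_0$ belongs to $\cN_j$ for every $j\notin A$. Independence of the rule gives
\[
\E_0\Big[\big(\phi_{[p]}-\tau^{p-|A|}\phi_A\big)\prod_{i=1}^n g(\bx_{i,A},Z_i,Y_i)\Big]=0 .
\]
Take $g=\sum_{l\le n}c_lf_l$, with indicator functions $f_l$ and $c_l>0$, and extract the coefficient of $c_1\cdots c_n$. By symmetry in the rows, the identity holds with $\prod_if_i(\bx_{i,A},Z_i,Y_i)$ in place of the product. These rectangles form a $\pi$-system that generates $\sigma(\bX_A,\bw)$, which proves \eqref{eq:spread}.

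Now let $G'=\tau^{|D|}G$ and $H=\sum_B\tau^{|B|}h_B$. By \eqref{eq:spread},
\[
\E_D G'=\psi_D,\qquad \E_D[G'H]=\sum_B\E_D[h_B\psi_{D\cup B}],
\]
\[
\E_D[G'H^2]=\sum_{B,B'}\tau^{|B\cap B'|}\,\E_D[h_Bh_{B'}\psi_{D\cup B\cup B'}].
\]
The Cauchy--Schwarz inequality and $0\le\psi\le1$ give \eqref{eq:overlap}.
\end{pf}

Theorem \ref{thm:sim} is proved in a finite setting. Partition $\mathbb{R}^n$ into finitely many cells and replace each column by its cell. Replace $G$ and $\psi_A$ by their $\E_0$-conditional expectations given the cells and $\bw$. Identity \eqref{eq:spread} is preserved by the tower property, and hence so is \eqref{eq:overlap}.

Fix $\bw$. Under $P_0$ the cells are independent, with laws that we call $\nu_j$. We discard cells of probability zero. An \emph{entry} is a pair consisting of an index $j$ and a cell. A \emph{tuple} is a set of entries with distinct indices, so $\psi$ is a function of tuples. A tuple $a$ is \emph{good} if $|a|\le s$ and $\psi(a)\ge\delta$.

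\begin{lemma}\label{lem:pool}
Let $c$ be a tuple with no entry of index $j$. For each index $l$, draw $M'$ independent entries from $\nu_l$, where $\tau M'\le\delta^2/(6s)$. Let $\beta$ be the probability that drawn entries can be added to $c$ to form a good tuple with an entry of index $j$. Then $\beta\le1/2$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:pool}}
Let $D$ be the index set of $c$. When a completion exists, choose one. Let $h_B$ be the density, relative to $\nu_B=\bigotimes_{l\in B}\nu_l$, of the added entries on the event that their index set is $B$. Then $\sum_B\E h_B=\beta$, and only sets with $j\in B$ and $|B|\le s$ occur. The left side of \eqref{eq:overlap}, evaluated at $c$, is at least $\delta^2\beta^2$.

A given tuple $x_J$ is among the draws with probability at most $M'^{|J|}\nu_J(x_J)$. Hence
\[
\sum_{B'\supseteq J}\E[h_{B'}\mid x_J]\le M'^{|J|}.
\]
By independence of the coordinates, $\E[h_Bh_{B'}]=\E\big[h_B\,\E[h_{B'}\mid x_{B\cap B'}]\big]$. Grouping the right side of \eqref{eq:overlap} by $J=B\cap B'$ gives
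\[
\delta^2\beta^2\le\sum_B\E h_B\sum_{j\in J\subseteq B}(\tau M')^{|J|}\le\beta\,\tau M'(1+\tau M')^{s-1}.
\]
Thus $\beta\le e^{1/6}/6\le1/2$.
\end{pf}

The next lemma splits each state of a reversible chain into a part that rarely changes and a part that is soon replaced.

\begin{lemma}\label{lem:core}
Let $Q$ be a Markov kernel on a finite family of sets of size at most $s$. Suppose that $Q$ is reversible with respect to a positive law $\pi$, and let $\eta\in(0,1)$. There are subsets $C(a)\subseteq a$, called \emph{cores}, with two properties.
\begin{enumerate}
\item[(i)] If $a\sim\pi$ and $a'\sim Q(a,\cdot)$, then $\Prob\{C(a')\ne C(a)\}\le2s\eta$.
\item[(ii)] Let $a_0\sim\pi$. Let the chain $a_0,a_1,\dots$ propose moves from $Q$ and refuse those that change the core. Then
\[
\Prob\{a_0\cap\dots\cap a_t\ne C(a_0)\}\le s\,e^{-t\eta^2/2}.
\]
\end{enumerate}
\end{lemma}

\begin{pf}{Lemma \ref{lem:core}}
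Give the edge $\{a,a'\}$ the weight $\pi(a)Q(a,a')$, and start with empty cores. For an element $v$, let $U_v=\{a:v\in a\setminus C(a)\}$. Suppose that some nonempty $U\subseteq U_v$ has uncut edges of total weight less than $\eta\pi(U)$ leaving it. Cut these edges, and add $v$ to $C(a)$ for every $a\in U$. Repeat for as long as possible.

The two ends of an uncut edge always have the same core. Each state belongs to at most $s$ of the chosen sets $U$. The process therefore stops, and the cut edges have total weight at most $s\eta$. Each edge can be crossed in two directions, which proves (i).

The chain in (ii) is reversible with respect to $\pi$ and retains all uncut edges. For the final cores and every $U\subseteq U_v$, it therefore satisfies $\Prob\{a_0\in U,\,a_1\notin U\}\ge\eta\pi(U)$. We now use Cheeger's argument \citep{ls}. Let $f\ge0$ be supported on $U_v$ with $\E f(a_0)^2=1$, and put $\theta=\E[f(a_0)f(a_1)]$. Integrating over the level sets of $f^2$ and applying the Cauchy--Schwarz inequality gives
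\[
\eta\le\tfrac12\E\big|f(a_0)^2-f(a_1)^2\big|\le\tfrac12\sqrt{(2-2\theta)(2+2\theta)} .
\]
So $\theta\le\sqrt{1-\eta^2}\le e^{-\eta^2/2}$.

The transition matrix restricted to $U_v$ is self-adjoint in $L^2(\pi)$ and has nonnegative entries. Its norm is thus at most $e^{-\eta^2/2}$, and
\[
\Prob\{a_0,\dots,a_t\in U_v\}\le\pi(U_v)\,e^{-t\eta^2/2}.
\]
The core is constant along the chain, so the event in (ii) is the union of these events over $v$. Since $\sum_v\pi(U_v)\le s$, (ii) follows.
\end{pf}

\begin{pf}{Theorem \ref{thm:sim}}
\emph{Step 1: reduction to a prior}. Only the first-ranked column of each list matters. A knockoff rule is therefore a kernel from the lists and $\bw$ to $[M]^p$. These kernels form a convex, weak$^*$ compact subset of $(L^\infty)^{M^p}$, where the underlying measure is the law of the lists and $\bw$ under $P_0$. Each alternative has a density, so its success probability is linear and weak$^*$ continuous in the kernel.

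By the finite intersection property, it suffices to treat finitely many alternatives. By the minimax theorem, it then suffices to fix a prior on them and prove the inequality on average over this prior. By compactness, we may also allow an arbitrarily small extra error $\varepsilon>0$.

\emph{Step 2: reduction to cells}. Let $\gamma$ be the average success probability of $\cP$. Given $\cS_0$, $\bX_{\cS_0}$ and $\bw$, the other columns have their reference laws. Hence $\gamma=\E\psi_{\cS_0}$. Along refining partitions that generate the Borel sets, the discretized $\psi_A$ converge almost surely to $\psi_A$ by martingale convergence. For a fine enough partition, the tuple $a$ of cells of the informative columns satisfies $\E\psi(a)\ge\gamma-\varepsilon$. It follows that
\begin{equation}\label{eq:good}
\Prob\{a\text{ is good}\}\ge\gamma-\varepsilon-\delta .
\end{equation}

\emph{Step 3: the knockoff rule}. Fix $\bw$ and $j$. Let $\pi$ be the law of $a$ given $\bw$ and the event that $a$ is good and $j\in\cS_0$. If this event has probability zero, rank list $j$ arbitrarily.

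Given $a$, the discretized lists can be generated as follows. Draw $M$ entries from each $\nu_l$. Then write each entry of $a$ over a uniformly chosen position of its list. Our rule draws a tuple $a'$ from the posterior of $a$ given the discretized lists, computed under the prior $\pi$. It ranks first a column of list $j$ whose cell is $a'_j$. If the posterior is undefined, it ranks arbitrarily.

When $a\sim\pi$, the tuples $a$ and $a'$ are i.i.d.\ given the discretized lists. The kernel $Q$ from $a$ to $a'$ is therefore reversible with respect to $\pi$. Every entry of $a'$ either belongs to $a$ or is one of the new draws.

\emph{Step 4: the error in one list}. Put
\[
\eta=\frac{\delta}{2s^2},\qquad t=\big\lceil2\eta^{-2}\log(1/\eta)\big\rceil\le17s^4\delta^{-2}\log(2s/\delta).
\]
The hypothesis on $M$ gives $\tau tM\le\delta^2/(6s)$. Apply Lemma \ref{lem:core} on the support of $\pi$, and let $b$ be the $\pi$-probability that the core has no entry of index $j$.

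Run the chain of Lemma \ref{lem:core}(ii) for $t$ steps. It uses $tM$ new draws for each index, and these draws are independent of $a_0$. Except with probability $s\eta$, every entry of $a_t\setminus C(a_0)$ was absent from some earlier state, and so is one of the draws. Moreover, $a_t$ is good, contains $C(a_0)$, and has an entry of index $j$. Applying Lemma \ref{lem:pool} with $c=C(a_0)$, conditionally on $a_0$, gives $b\le s\eta+b/2$. Thus $b\le2s\eta$. Together with Lemma \ref{lem:core}(i), this yields
\[
\Prob\{a'_j\ne a_j\}\le4s\eta .
\]

If $a'_j=a_j$, the true column is ranked first unless a knockoff shares its cell. Let $a_{-j}$ be $a$ without its entry of index $j$. Identity \eqref{eq:spread} and the tower property give $\nu_j(a_j)\psi(a)\le\tau\psi(a_{-j})\le\tau$. A shared cell therefore has probability at most $M\tau/\delta$.

\emph{Step 5: all lists}. We have $\sum_j\Prob\{a\text{ is good},\,j\in\cS_0\}\le s$. The probability that $a$ is good and some informative column is not ranked first is thus at most
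\[
s\,(4s\eta+M\tau/\delta)\le3\delta .
\]
By \eqref{eq:good}, the knockoff rule succeeds with probability at least $\gamma-4\delta-\varepsilon$.
\end{pf}

In the remaining proofs, $P_0$ is the reference law in which $(Z,Y)$ has the same distribution as under the link. For $A\subseteq[s]$, let $\ell_A$ be the $n$-sample likelihood ratio of $(\bX_A,\bw)$ under the link relative to $P_0$. Integrating columns out of $\ell_A$ gives the ratio for the smaller set, and $\ell_\emptyset=1$.

\begin{lemma}\label{lem:mix}
Under the link, for each $A\subseteq[s]$, both $n^{-1}\log\ell_A$ and $n^{-1}\log L(\bX_A)$ converge in probability to $I(A\mid\emptyset)$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:mix}}
The first claim is the law of large numbers. By \eqref{eq:super}, $\E[L(\bX_A)/\ell_A]\le\E_0L(\bX_A)\le1$. Markov's inequality then gives the upper bound in the second claim.

Fix $\varepsilon>0$. Relative entropy is the limit of its values on refining grids. Hence there is an $m$ with $s_m=s$ and
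\[
\E\log g_m-\log\E_0g_m\ge I([s]\mid\emptyset)-\varepsilon .
\]
By Jensen's inequality, $\E\log\bar g_m$ satisfies the same lower bound. The relative entropy of the link from the law $\bar g_mP_0$ is thus at most $\varepsilon$. By data processing, the same holds for their marginals on $(\bx_A,Z,Y)$. Keep only the term of $L(\bX_A)$ with this $m$ and the correct injection. The law of large numbers gives $n^{-1}\log L(\bX_A)\ge I(A\mid\emptyset)-\varepsilon-o_P(1)$.
\end{pf}

\begin{pf}{Theorem \ref{thm:sharp}}
(i) The algorithm treats the features symmetrically, so we may take $\sigma$ to be the identity. Fix $j\le s$. Let $V=\sum_a\lambda^{|a|}L(a)$, where $a$ has at most one column from each list and none from list $j$. Neither $V$ nor $W(\bX_j)$ depends on the knockoffs in list $j$. By \eqref{eq:super}, each such knockoff $u$ satisfies $\E_uW(u)\le\lambda V$. Given the data and the other lists, Markov's inequality yields
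\[
\Prob\{R_j>1\}\le\frac{M\lambda V}{W(\bX_j)}=\frac{V}{p\,W(\bX_j)}.
\]

Use \eqref{eq:super} again to integrate out all columns other than $\bX_1,\dots,\bX_s$. Since $(1+\lambda M)^p\le e$,
\[
\E[V\mid\bX_{[s]},\bw]\le e\sum_{D\subseteq[s]\setminus\{j\}}\lambda^{|D|}L(\bX_D).
\]
For each $D$, choose $B\ni j$ that attains the minimum in \eqref{eq:kappa}. Then $W(\bX_j)\ge\lambda^{|D|+|B|}L(\bX_{D\cup B})$. Lemma \ref{lem:mix} and the chain rule give
\[
\frac{\lambda^{|D|}L(\bX_D)}{p\,W(\bX_j)}\le p^{(1+r)|B|-1+o(1)}\,e^{-nI(B\mid D)+o_P(n)},
\]
which tends to zero in probability. Hence $V/(pW(\bX_j))\to0$ in probability, and $\Prob\{R_j>1\}\to0$. Since $R_j=1$ implies $\cP_j\le\tau$, a union bound over $j\le s$ proves (i).

(ii) Write $e_B=(1+r)|B|-1>0$. Choose $D$ and $j$ that attain the maxima in \eqref{eq:kappa}. There is an $\eta>0$ such that, for large $p$,
\[
nI(B\mid D)\le(e_B-2\eta)\log p\qquad\text{whenever }j\in B\subseteq[s]\setminus D.
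\]
Let $T$ be the event that $\ell_{D\cup B}\le p^{e_B-\eta}\ell_D$ for all these $B$. Since $n=O(\log p)$, the law of large numbers gives $\Prob(T)\to1$ under the link.

Fix the values of $\sigma$ on $D\cup\{j\}$. Condition on $\bw$ and on the columns $\bX_{\sigma(D)}$, for which $\ell_D>0$ almost surely. Let $h^\sigma$ be the function $\mathbf{1}_T\,\ell_{[s]}/\ell_D$, evaluated at the columns specified by $\sigma$. The conditional probability of $\cE(\tau)\cap T$ is
\[
\gamma=\operatorname*{average}_\sigma\ \E_{\sigma(D)}\big[h^\sigma\psi_{\sigma([s])}\big],
\]
where the average is over the remaining values of $\sigma$. Group the placements by the set $\sigma([s]\setminus D)$ and apply \eqref{eq:overlap}. This gives
\[
\gamma^2\le\operatorname*{average}_{\sigma,\sigma'}\ \tau^{|B(\sigma,\sigma')|}\,\E_{\sigma(D)}\big[h^\sigma h^{\sigma'}\big],
\]
where $B(\sigma,\sigma')=\{l\in[s]\setminus D:\sigma'(l)\in\sigma([s])\}$.

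The set $B(\sigma,\sigma')$ always contains $j$. It equals a given $B$ for a fraction $O(p^{1-|B|})$ of the pairs. For such a pair, integrate $h^{\sigma'}$ over the columns outside $\sigma([s])$. The result is at most
\[
\frac{\ell_{D\cup B}}{\ell_D}\,\mathbf{1}\{\ell_{D\cup B}\le p^{e_B-\eta}\ell_D\}\le p^{e_B-\eta},
\]
with the ratios evaluated at the columns specified by $\sigma'$. Since $\E_{\sigma(D)}h^\sigma\le1$, we obtain
\[
\gamma^2\le\sum_{B\ni j}O(p^{1-|B|})\,p^{-r|B|+o(1)}\,p^{e_B-\eta}=p^{-\eta+o(1)}.
\]
This bound is uniform in everything that was fixed. Therefore $\Prob\{\cE(\tau)\}\le\Prob(T^c)+p^{-\eta/2+o(1)}\to0$.
\end{pf}

\begin{pf}{Theorem \ref{thm:cv}}
Write $v_A=\tau^{|A|}L(\bX_A)$, $V=\sum_Av_A$ and $V_{-j}=\sum_{A\not\ni j}v_A>0$. Take a law in $\cN_j$ and condition on all data except $\bX_j$. For $A\not\ni j$, inequality \eqref{eq:super} gives $\E v_{A\cup\{j\}}\le\tau v_A$. Hence $\E V\le(1+\tau)V_{-j}$. Using $V\ge V_{-j}$ for the first bound and Jensen's inequality for the second,
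\[
\E\frac{v_{A\cup\{j\}}}{V}\le\frac{\tau v_A}{V_{-j}},\qquad \E\frac{v_A}{V}\ge\frac{v_A}{(1+\tau)V_{-j}} .
\]
Given the rest of the drawn set, the odds of including $j$ are thus at most $\tau(1+\tau)$. The probability of including $j$ is at most $\tau(1+\tau)/(1+\tau+\tau^2)\le\tau$. This proves conditional validity.

(i) Take $\sigma$ to be the identity and fix $j\le s$. Given the data, $j$ is missed with probability $V_{-j}/V\le V_{-j}/v_{[s]}$. By \eqref{eq:super},
\[
\E[V_{-j}\mid\bX_{[s]},\bw]\le e^c\sum_{D\subseteq[s]\setminus\{j\}}v_D .
\]
By Lemma \ref{lem:mix}, each ratio
\[
v_D/v_{[s]}=(p/c)^{s-|D|}\,e^{-nI([s]\setminus D\mid D)+o_P(n)}
\]
tends to zero in probability. A union bound over $j\le s$ proves (i).

(ii) Choose $D$ that attains $\kappa_0$, and put $B=[s]\setminus D$. For some $\eta>0$, the event $\ell_{[s]}\le p^{|B|-\eta}\ell_D$ has probability tending to one. The sample law with density $\ell_D$ is i.i.d., and its one-observation law belongs to $\cN_{\sigma(j)}$ for all $j\in B$. Applying conditional validity once for each $j\in B$ shows that $\cE(\tau)$ has probability at most $\tau^{|B|}$ under this law. A change of measure gives
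\[
\Prob\{\cE(\tau)\}\le o(1)+p^{|B|-\eta}(c/p)^{|B|}\to0 .
\]
\end{pf}

\end{document}
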